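\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\J}{\mathcal J}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\N}{\mathcal N}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\partial_t}
\newcommand{\ee}{\mathbf e}
\newcommand{\mm}{\mathsf m}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\TV}{TV}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}\quad}

\begin{document}

\title{Examples of nonexistence and of logarithmic convergence\\
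in the optimal control of an epidemic\\ by a heterogeneous diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Colli, Gilardi and Marinoschi proved that an SEIR reaction-diffusion system can be optimally controlled through its diffusion coefficients if these range in a closed convex set of finite dimension, as happens when they are constant on $m$ prescribed regions. We study what happens as the regions are refined. In every smooth bounded domain of dimension two or three, we construct smooth data and one smooth convex budget constraint for which no optimal measurable control exists, and every control that is constant on $m$ convex regions misses the infimum by at least $c(\log m)^{-2}$. Uniform grids achieve this rate up to a factor $(\log\log m)^2$. Thus, accuracy $\eps$ requires $\exp(\eps^{-1/2+o(1)})$ convex regions. If the only constraints are upper and lower bounds, an optimal time-independent measurable control always exists in dimension one and can fail to exist in dimensions two and three.

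\medskip\noindent
{\bf AMS (MOS) Subject Classification:} 35B27, 35K57, 49J20, 49J45, 49M25, 92D30.
\end{abstract}

\section{Introduction}

Restrictions on mobility are among the first measures taken against an epidemic, and they are usually decided district by district. In a compartmental model with diffusion, such a policy is a choice of piecewise constant diffusion coefficients. It is natural to ask how much is lost by using finitely many districts, and whether a best policy exists when the districts can be chosen freely.

The solvability of epidemic systems with discontinuous or density-dependent diffusion has been studied in \cite{ACGRR,FMTY,YMT}, and control problems with prescribed diffusion are treated, e.g., in \cite{BPW,CGMR}. The control through the diffusion coefficients was addressed by Colli, Gilardi and Marinoschi \cite{CGM} for the system
\begin{align}
&\dt s-\dv(\ka_s\nabla s)=-\beta_i s i-\beta_e s e+\gamma r, \label{eqs}\\
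&\dt e-\dv(\ka_e\nabla e)=\beta_i s i+\beta_e s e-(\sigma+\phi_e)e,\\
&\dt i-\dv(\ka_i\nabla i)=\sigma e-\phi_r i,\\
&\dt r-\dv(\ka_r\nabla r)=\phi_r i+\phi_e e-\gamma r \label{eqr}
\end{align}
in $Q:=\Omega\times(0,T)$, with no-flux boundary conditions and given initial data. The unknowns are the densities of the susceptible, exposed, infected and recovered individuals. The transmission rates $\beta_i,\beta_e$ depend on $x$, $t$ and $n:=s+e+i+r$. The control is $\ka=(\ka_s,\ka_e,\ka_i,\ka_r)$, and its cost is
\begin{equation}\label{cost}
\J(\ka):=\frac12\int_0^T\!\!\int_{\Omega_C}(e^2+i^2)+\frac\alpha2\int_Q|\ka|^2 ,
\end{equation}
where $\Omega_C\subset\Omega$ and $\alpha>0$. By \cite[Section~4.1]{CGM}, $\J$ has a minimizer in every nonempty closed convex subset of $L^\infty(Q)^4$ whose elements lie between two positive constants and whose span is \emph{finite dimensional}. The model case is that of controls that are constant on $m$ given regions, with values in given intervals.

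We show that the finite dimension cannot be dispensed with, and that the finite-dimensional problems can approximate the full one extremely slowly. Our main example (Theorem~\ref{main}) is set in dimension two or three. The mobilities $\ka_s$ and $\ka_e$ are controlled in a cube $D$, and they obey interval bounds and one budget constraint, which is a small smooth perturbation of a bound on $\int_D(1/\ka_s+1/\ka_e)$. The transmission rates and the initial data are built for the purpose. The best cost attainable with $m$ convex regions then exceeds the infimum by an amount between
\[
\frac{c}{(\log m)^2}\qquad\text{and}\qquad C\,\Bigl(\frac{\log\log m}{\log m}\Bigr)^2 .
\]
The lower bound holds however the convex regions are chosen, so adaptive meshes do not help. For interval bounds alone, Theorem~\ref{box} gives existence in dimension one and an example of nonexistence in dimensions two and three.

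Let us compare this with earlier work. Nonexistence for controls in the coefficients goes back to Murat \cite{Murat} and is explained by homogenization (see \cite{Allaire,KS}). Theorem~\ref{box} carries that classical mechanism over to the cost \eqref{cost}. The main novelty is the rate in Theorem~\ref{main}. Known rates for discretized or perimeter-penalized problems with microstructure are typically algebraic (see, e.g., \cite{CCLZ,KM,KW}). The slowest one that we know of is that of the Tartar square. There, the constructions of Winter \cite{Winter} and Chipot \cite{Chipot} give $\exp(-c\sqrt{\log(1/h)})$ in terms of the small length scale~$h$, and R\"uland and Tribuzio \cite{RT} proved an essentially matching lower bound. That rate is still faster than every negative power of $\log(1/h)$. We know of no earlier logarithmic law in optimal design, nor of a lower bound for the problem of \cite{CGM}.

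Several ideas in the proof come from elsewhere. The connection between separate convexity and almost diagonal gradients is due to Tartar \cite{Tartar}, \v Sver\'ak \cite{Sverak} and M\"uller \cite{Muller}; the last work uses Haar martingales. Our almost optimal controls are staircase laminates, as in \cite{CFM}. Our particular staircase is modelled on the optimal communication protocol for the AND of two bits, for which Braverman, Garg, Pankratov and Weinstein \cite{BGPW} showed that $N$ rounds entail a loss of order $N^{-2}$. The use of Gaussian martingales to represent Fourier multipliers is standard (see \cite{BM}). What we add is a way of converting an almost optimal control of total variation $P$ into such a protocol with $O(\log P)$ rounds, with an error that is linear in the excess cost.

Section~2 contains the assumptions and the statements. In Section~3 we choose the data and reduce $\J$ to a stationary functional. Section~4 proves the logarithmic inequality behind the main result, and Section~5 completes the proofs.

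\section{Statement of the problem and results}

Let $\Omega\subset\R^d$, $d\le3$, be a smooth bounded connected open set. We put $H:=L^2(\Omega)$ and $V:=H^1(\Omega)$. The symbol $\|\cdot\|$ denotes the $L^2$ norm, $\ee_j$ the $j$-th coordinate vector and $\TV$ the total variation. As in \cite{CGM}, we assume that
\begin{align}
&T,\alpha,\sigma,\phi_e,\phi_r>0,\quad 0\le\gamma\in L^\infty(0,T),\quad \Omega_C\subset\Omega\ \text{is measurable};\label{hp1}\\
&\beta_i,\beta_e:Q\times\R\to[0,\infty)\ \text{are bounded, measurable in $(x,t)$,}\notag\\
&\qquad\text{and of class $C^1$ in the last variable, with bounded derivative};\label{hp2}\\
&s_0,e_0,i_0,r_0\in L^\infty(\Omega)\ \text{are nonnegative}.\label{hp3}
\end{align}
We use the following result of \cite[Section~2]{CGM}. If the components of $\ka\in L^\infty(Q)^4$ lie between positive constants $\ka_*$ and $\ka^*$, then \eqref{eqs}--\eqref{eqr} has a unique nonnegative variational solution with components in $H^1(0,T;V^*)\cap L^2(0,T;V)\cap L^\infty(Q)$, and its norm in this space is bounded independently of~$\ka$.

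All our controls are independent of time. In the examples we take
\begin{equation}\label{setting}
d\in\{2,3\},\qquad\gamma=0,\qquad\Omega_C=\Omega,\qquad 0<\ka_*<1<\ka^*,
\end{equation}
while $\Omega$, $T$, $\alpha$, $\sigma$, $\phi_e$ and $\phi_r$ are arbitrary. For an open set $D\Subset\Omega$, let $\U_D$ be the set of $\ka\in L^\infty(\Omega)^4$ such that
\[
\ka_i=\ka_r=1\ \text{in }\Omega,\qquad \ka_s=\ka_e=1\ \text{in }\Omega\setminus D,\qquad \ka_*\le\ka_s,\ka_e\le\ka^*\ \text{in }D .
\]

\begin{theorem}\label{main}
Assume \eqref{hp1} and \eqref{setting}. There exist a cube $D\Subset\Omega$, smooth positive initial data, rates $\beta_i,\beta_e\in C^\infty(Q\times\R)$ satisfying \eqref{hp2}, a uniformly convex function $G\in C^\infty([\ka_*,\ka^*]^2)$ and constants $b,K_1,K_2>0$ such that, with
\[
\U:=\Bigl\{\ka\in\U_D:\ \int_DG(\ka_s,\ka_e)\le b\,|D|\Bigr\}\qquad\text{and}\qquad\J^*:=\inf_\U\J,
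\]
the following statements hold.
\begin{itemize}
\item[(i)] The infimum $\J^*$ is not attained.
\item[(ii)] Every $\ka\in\U$ of bounded variation in $D$ satisfies
\[
\J(\ka)-\J^*\ge\frac{K_1}{\log^2(2+\TV(\ka;D))}.
\]
\item[(iii)] For every integer $k\ge3$ there is $\ka\in\U$ that is constant on each of the $k^d$ cubes of the uniform grid of $D$ and satisfies
\[
\J(\ka)-\J^*\le K_2\Bigl(\frac{\log\log k}{\log k}\Bigr)^2 .
\]
\end{itemize}
Moreover, $G$ can be taken arbitrarily close in $C^2$ to $1/\ka_s+1/\ka_e$.
\end{theorem}

The set $\U$ is convex and closed, so it meets all the requirements of the existence theorem for optimal controls in \cite{CGM} except the finite dimension. That theorem does apply to the elements of $\U$ that are constant on the sets of a given finite partition of~$D$.

\begin{corollary}\label{cor}
In the example of Theorem~\ref{main}, let $m(\eps)$ be the least number of convex sets in a partition of $D$ on which some piecewise constant $\ka\in\U$ has $\J(\ka)\le\J^*+\eps$. There are $K_3,K_4>0$ such that, for all small $\eps>0$,
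\[
\exp\bigl(K_3\,\eps^{-1/2}\bigr)\le m(\eps)\le\exp\bigl(K_4\,\eps^{-1/2}\log(1/\eps)\bigr).
\]
\end{corollary}

Indeed, a convex subset of $D$ has perimeter at most that of $D$. A control that is constant on $m$ such sets therefore has total variation $O(m)$, and (ii) gives the lower bound. The upper bound follows from~(iii).

Our second theorem concerns the constraints of the model case of \cite{CGM}, with no budget.

\begin{theorem}\label{box}
(i) Let $d=1$ and assume \eqref{hp1}--\eqref{hp3}. Let $\ka^{\min},\ka^{\max}\in L^\infty(\Omega)^4$ satisfy $0<\ka_*\le\ka^{\min}\le\ka^{\max}$ componentwise. Then $\J$ has a minimizer in $\{\ka\in L^\infty(\Omega)^4:\ka^{\min}\le\ka\le\ka^{\max}\}$.

(ii) Assume \eqref{hp1} and \eqref{setting}. There exist a ball $D\Subset\Omega$ and data satisfying \eqref{hp2}--\eqref{hp3} such that $\J$ has no minimizer in $\{\ka\in\U_D:\ka_e=1\}$.
\end{theorem}

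\begin{remark}
Some restriction on the shape of the regions is needed in Corollary~\ref{cor}. The controls built in Section~5 reach accuracy $O(N^{-2})$ with only $2N+1$ values, but their level sets are very intricate. We do not claim a logarithmic lower bound without the budget constraint, and we do not know whether the factor $(\log\log k)^2$ is necessary.
\end{remark}

In the proofs, $c$ and the constants implied by $O(\cdot)$ may change from one occurrence to the next. They never depend on the control or on the integers $k$ and~$N$.

\section{Reduction to a stationary problem}

In this section \eqref{setting} is in force, and we assume without loss of generality that $0\in\Omega$. Fix $R_0>0$ and $\psi\in C_c^\infty(\Omega)$ with $\psi=1$ for $|x|\le R_0$. For $0<\ell\le\min\{1,R_0/8\}$, let $D$ be either the cube $(-\ell,\ell)^d$ or the ball $\{|x|<\ell\}$, and let $D':=2D$. The constants of this section are also independent of~$\ell$.

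\subsection{Correctors}

Let $\ka$ be a scalar coefficient with values in $[\ka_*,\ka^*]$ and equal to $1$ outside $D$. For $j\in\{1,2\}$ and $h\in[\ka_*,\ka^*]$, set
\begin{equation}\label{Ejh}
E_j^h(\ka):=\min_{v\in V}\Bigl\{\int_\Omega\ka|\nabla v|^2+\int_D(\ka-h)(1+2\partial_jv)\Bigr\}.
\end{equation}
We call the minimizer $v$ with zero mean the \emph{corrector}. It satisfies
\begin{equation}\label{EL}
\int_\Omega\ka\nabla v\cdot\nabla\varphi=-\int_D(\ka-h)\partial_j\varphi\quad\text{for all }\varphi\in V,\qquad
E_j^h(\ka)=\int_D(\ka-h)-\int_\Omega\ka|\nabla v|^2 .
\end{equation}

Take $\chi\in C_c^\infty(D')$ with $0\le\chi\le1$, $\chi=1$ in $D$ and $|\nabla\chi|\le c/\ell$. For $v\in V$ let $\tilde v:=\chi\,(v-\bar v)$, where $\bar v$ is the mean of $v$ on the connected shell $D'\setminus D$. By the Poincar\'e inequality,
\begin{equation}\label{cut}
\tilde v\in H^1_0(D'),\qquad\nabla\tilde v=\nabla v\ \text{in }D,\qquad
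\|\nabla\tilde v\|_{L^2(D'\setminus D)}\le c\,\|\nabla v\|_{L^2(D'\setminus D)} .
\end{equation}

\begin{lemma}\label{small}
For every corrector $v$ and each $l\in\{1,2\}$,
\[
\|v\|^2\le c\,\ell^{4/3}\Bigl(\int_{\Omega\setminus D}|\nabla v|^2+\int_D|\partial_lv|^2\Bigr).
\]
\end{lemma}

\begin{proof}
Denote the expression in brackets by $M^2$. By \eqref{cut}, $\|\tilde v\|\le c\ell\|\partial_l\tilde v\|\le c\ell M$. Let $\varphi$ solve the homogeneous Neumann problem for $-\Delta\varphi=v$. Since $H^2(\Omega)\subset W^{1,6}(\Omega)$, we have $\|\nabla\varphi\|_{L^2(D')}\le c\ell^{d/3}\|v\|$. The function $\varphi-\tilde\varphi$ is constant in $D$, so \eqref{EL} gives $\int_\Omega\nabla v\cdot\nabla(\varphi-\tilde\varphi)=0$. Hence
\begin{align*}
\|v\|^2&=\int_\Omega v\tilde v+\int_\Omega\nabla\varphi\cdot\nabla(v-\tilde v)\\
&=\int_\Omega v\tilde v+\int_{D'\setminus D}(\nabla v\cdot\nabla\tilde\varphi-\nabla\varphi\cdot\nabla\tilde v)\le c\,\ell^{2/3}M\|v\|.\qedhere
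\end{align*}
\end{proof}

\subsection{Choice of the data}

We treat two cases together.
\begin{itemize}
\item[(I)] $D$ is the cube, $\ka\in\U_D$, and $E(\ka):=E_1^1(\ka_s)+E_2^1(\ka_e)$.
\item[(II)] $D$ is the ball, $h_1,h_2\in[\ka_*,\ka^*]$ are given, $\ka\in\U_D$ has $\ka_e=1$, and $E(\ka):=E_1^{h_1}(\ka_s)-E_2^{h_2}(\ka_s)$.
\end{itemize}
In both cases $v_1$ and $v_2$ denote the correctors of the two terms of $E(\ka)$.

\begin{proposition}\label{red}
In either case, for every $\nu>0$ there are data satisfying \eqref{hp2}--\eqref{hp3} and a number $J_0$ such that, for all the controls considered,
\begin{equation}\label{expansion}
\begin{gathered}
\frac{2\nu}{\alpha T}\,\J(\ka)=J_0+E(\ka)+\nu\int_D(\ka_s^2+\ka_e^2)+R(\ka),\\
|R(\ka)|\le C_0\bigl(\|v_1\|^2+\|v_2\|^2\bigr).
\end{gathered}
\end{equation}
The constant $C_0$ is independent of $\ell$, $\nu$, $h_1$ and $h_2$. In case (I), the initial data are smooth and positive, and $\beta_i,\beta_e\in C^\infty(Q\times\R)$.
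\end{proposition}

\begin{proof}
We prescribe a reference state and its adjoint state, and then solve for the transmission rates. In case (I) put $h_1=h_2=1$. Let $A(x)$ be the identity matrix outside $D$, and in $D$ the diagonal matrix with entries $h_1,h_2$ (and $1$ if $d=3$). For $j=1,2$ define
\[
U_j:=x_j\ \text{in }D,\qquad U_j:=x_j\Bigl(1+\frac{h_j-1}{d}\Bigl(1-\frac{\ell^d}{|x|^d}\Bigr)\Bigr)\ \text{outside }D.
\]
These functions are harmonic off $\partial D$, and their values and conormal derivatives match across $\partial D$. Thus $\dv(A\nabla U_j)=0$. Set
\[
(U,P,v_U,v_P,v_e):=\begin{cases}(U_1,\,U_1,\,v_1,\,v_1,\,v_2)&\text{in case (I)},\\
(U_1+U_2,\,U_1-U_2,\,v_1+v_2,\,v_1-v_2,\,0)&\text{in case (II)}.\end{cases}
\]
By \eqref{EL}, for all $\varphi\in V$,
\begin{equation}\label{ELU}
\int_\Omega\ka_s\nabla v_U\cdot\nabla\varphi=-\int_D(\ka_s-A)\nabla U\cdot\nabla\varphi,\qquad
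\int_\Omega\ka_e\nabla v_e\cdot\nabla\varphi=-\int_D(\ka_e-1)\partial_2\varphi,
\end{equation}
and the first identity also holds for $(P,v_P)$. Consequently,
\begin{equation}\label{Eform}
E(\ka)=\int_D(\ka_s-A)\nabla(U+v_U)\cdot\nabla P+\int_D(\ka_e-1)(1+\partial_2v_e).
\end{equation}

\step{The reference state}
Let $\mu:=\sigma+\phi_e$, $\iota:=\sigma/\phi_r$, $\theta(t):=\exp(-\mu t)$ and
\[
g:=\mu^{-1}\bigl(\dv(A\nabla(\psi U))+\theta\,\Delta(\psi x_2)\bigr).
\]
The function $g$ is smooth, with bounds independent of $\ell$, and it vanishes for $x$ outside the support of $\nabla\psi$. The same is true of $\dv(A\nabla(\psi P))$. For a large $S$ and a small $\eta>0$, to be fixed in this order, put $s^0(t):=S+\mu(T-t)$ and
\[
\bar s:=s^0+\eta(\psi U-g),\qquad\bar e:=1+\eta(\theta\psi x_2+g),\qquad\bar F:=\dt\bar e-\Delta\bar e+\mu\bar e .
\]
A direct computation gives
\[
\bar F=\mu+\eta\bigl(\dv(A\nabla(\psi U))+\dt g-\Delta g\bigr)=-\dt\bar s+\dv(A\nabla\bar s).
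\]
Let $\bar i$ and $\bar r$ solve the last two equations of the state system with $e=\bar e$, unit diffusion, and initial values $\iota$ and $1$. By the maximum principle, $\bar i=\iota+O(\eta)$. We write $\bar n:=\bar s+\bar e+\bar i+\bar r$ and take $(\bar s,\bar e,\bar i,\bar r)(0)$ as initial data.

\step{The adjoint state}
We look for bounded functions $b_e,b_i,b_n$ on $Q$ with
\begin{equation}\label{split}
b_e\bar e+b_i\bar i=\bar F,
\end{equation}
and for a solution, with no-flux conditions and zero final values, of
\begin{align}
-\dt p-\dv(A\nabla p)&=(\bar F/\bar s+b_n)(q-p),\label{ap}\\
-\dt q-\Delta q+\mu q&=(b_e+b_n)(q-p)+\sigma w+\phi_ez+\bar e,\label{aq}\\
-\dt w-\Delta w+\phi_rw&=(b_i+b_n)(q-p)+\phi_rz+\bar i,\label{aw}\\
-\dt z-\Delta z&=b_n(q-p).\label{az}
\end{align}
For $\eta=0$ take $b_e=\mu/2$, $b_i=\mu/(2\iota)$, $b_n=0$ and $z=0$. Let $(p^0,q^0,w^0)(t)$ solve the resulting ordinary differential system. As $S\to\infty$, this solution converges in $C^1([0,T])$. In the limit $p=0$, and $(q,w)$ solves a cooperative system with $-q'+\frac\mu2q\ge1$. We can therefore fix $S$ and $c_0>0$ so that $q^0-p^0\ge2c_0(T-t)$.

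Put $\lambda_1(t):=3T^{-3}(T-t)^2$ and $\lambda_2(t):=C_*(T-t)^2-(T-t)\theta(t)$, with the constant $C_*$ chosen so that
\begin{equation}\label{norm}
\int_0^T\lambda_1=\int_0^T\lambda_2\,\theta=1 .
\end{equation}
We now prescribe
\[
p:=p^0-\eta\lambda_1\psi P,\qquad q:=q^0+(T-t)(\bar e-1)-\eta\,C_*(T-t)^2\psi x_2 .
\]
For small $\eta$ we have $q-p\ge c_0(T-t)$. The functions $p-p^0$, $q-q^0$, $\dt(p-p^0)$ and $\dv(A\nabla p)$ are all $O(\eta(T-t))$. Hence \eqref{ap} defines a function $b_n=O(\eta)$, and then \eqref{az} defines $z=O(\eta(T-t))$. Next,
\[
f:=-\dt q-\Delta q+\mu q-b_n(q-p)-\phi_ez-\bar e=\tfrac\mu2(q^0-p^0)+\sigma w^0+O(\eta(T-t)),
\]
because the term $\bar e-1$ produced by $-\dt q$ cancels. Equations \eqref{aq} and \eqref{split} are equivalent to
\begin{equation}\label{bebi}
b_e(q-p)=f-\sigma w,\qquad b_i(q-p)=\bigl(\bar F(q-p)-\bar e(f-\sigma w)\bigr)/\,\bar i .
\end{equation}
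Inserting the second expression in \eqref{aw} gives a linear parabolic equation for $w$ with bounded coefficients, which $w^0$ satisfies up to an error $O(\eta)$. By the maximum principle, its solution is $w=w^0+O(\eta(T-t))$. Then \eqref{bebi} defines $b_e=\mu/2+O(\eta)$ and $b_i=\mu/(2\iota)+O(\eta)$.

Finally, we set
\[
\beta_e:=\frac{b_e}{\bar s},\qquad\beta_i(x,t,n):=\frac1{\bar s}\Bigl(b_i+\frac{b_n}{\bar i}\tanh(n-\bar n)\Bigr).
\]
We fix $\eta$, independently of $\ell,h_1,h_2$, so small that $\bar s,\bar e,\bar i,\beta_e,\beta_i$ have uniform positive lower bounds. Then \eqref{hp2}--\eqref{hp3} hold. In case (I), the smoothness of the rates follows from interior parabolic regularity.

\step{Estimate of the state}
Let $(s,e,i,r)$ be the state of $\ka$, and let $y=(y_s,y_e,y_i,y_r)$ be its difference from the reference state. Since $\gamma=0$, we have $s\le\|s_0\|_\infty$. Thus $(e,i,r)$ solves a linear cooperative system with bounded coefficients, and $|y|\le c$. Therefore $F:=\beta_isi+\beta_ese$ satisfies
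\begin{equation}\label{lin}
F-\bar F=(\bar F/\bar s)y_s+b_ey_e+b_iy_i+b_n(y_s+y_e+y_i+y_r)+O(|y|^2).
\end{equation}
In $D$ we have
\begin{equation}\label{grads}
\nabla\bar s=\eta\nabla U,\qquad\nabla p=-\eta\lambda_1\nabla P,\qquad\nabla\bar e=\eta\theta\,\ee_2,\qquad\nabla q=-\eta\lambda_2\,\ee_2 .
\end{equation}
Put $\hat y_s:=y_s-\eta v_U$ and $\hat y_e:=y_e-\eta\theta v_e$. By \eqref{ELU}, for all $\varphi\in V$,
\begin{align}
\langle\dt y_s,\varphi\rangle+\int_\Omega\ka_s\nabla\hat y_s\cdot\nabla\varphi&=-\int_\Omega(F-\bar F)\varphi,\label{ys}\\
\langle\dt y_e+\mu y_e,\varphi\rangle+\int_\Omega\ka_e\nabla\hat y_e\cdot\nabla\varphi&=\int_\Omega(F-\bar F)\varphi.\label{ye}
\end{align}
Note that $\dt y_s=\dt\hat y_s$ and $(\dt+\mu)y_e=(\dt+\mu)\hat y_e$. We test these equations by $\hat y_s$ and $\hat y_e$, and the equations for $y_i$ and $y_r$ by $y_i$ and $y_r$. Since $y(0)=0$ and $|F-\bar F|\le c|y|$, the Gronwall lemma yields
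\begin{equation}\label{ybound}
\|y\|_{L^\infty(0,T;H)}\le c\,\Upsilon,\qquad\text{where }\Upsilon:=\|v_1\|+\|v_2\| .
\end{equation}

\step{Expansion of the cost}
We test the four equations for $y$ by $p,q,w,z$, integrate by parts in time, and use \eqref{ap}--\eqref{az} and \eqref{lin}. This gives
\[
\int_Q(\bar ey_e+\bar iy_i)=-\int_Q(\ka_s-A)\nabla s\cdot\nabla p-\int_Q(\ka_e-1)\nabla e\cdot\nabla q+O(\Upsilon^2).
\]
Write $s=\bar s+\eta v_U+\hat y_s$ and $e=\bar e+\eta\theta v_e+\hat y_e$. By \eqref{grads}, \eqref{norm}, \eqref{Eform} and \eqref{ELU}, the two integral terms on the right-hand side add up to
\[
\eta^2E(\ka)-\eta\int_Q\lambda_1\ka_s\nabla\hat y_s\cdot\nabla v_P-\eta\int_Q\lambda_2\ka_e\nabla\hat y_e\cdot\nabla v_e .
\]
Test \eqref{ys} by $\lambda_1v_P$. As $y_s(0)=0$ and $\lambda_1(T)=0$, we find from \eqref{ybound} that
\[
\int_Q\lambda_1\ka_s\nabla\hat y_s\cdot\nabla v_P=\int_Q\bigl(\lambda_1'y_s-\lambda_1(F-\bar F)\bigr)v_P=O(\Upsilon^2).
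\]
The other integral is treated in the same way by means of \eqref{ye}. Therefore
\[
\frac12\int_Q(e^2+i^2)=\frac12\int_Q(\bar e^2+\bar i^{\,2})+\eta^2E(\ka)+O(\Upsilon^2).
\]
If the initial data are multiplied by $\Lambda>0$ and each rate $\beta(x,t,n)$ is replaced by $\Lambda^{-1}\beta(x,t,n/\Lambda)$, then every state is multiplied by $\Lambda$. The choice $\Lambda^2\eta^2=\alpha T/(2\nu)$ gives \eqref{expansion}.
\end{proof}

\section{A logarithmic inequality}

This section does not involve the epidemic model. For $u=(u_1,u_2)$ we write $\partial u:=(\partial_1u_1,\partial_2u_2)$, and we set $\T^2:=\R^2/\mathbb Z^2$. For $a\in\R^2$ define
\begin{gather*}
B_0(a):=\int_{-1}^0(a_1-t)^+(a_2-t)^+\,dt,\qquad B(a):=B_0(a)-\frac13-\frac{a_1+a_2}2,\\
\Theta(a):=\min\bigl\{1,\max\{a_1^-,a_2^-\}\bigr\},\\
K:=(\{1\}\times[-1,0])\cup([-1,0]\times\{1\})\cup\{(-1,-1)\}.
\end{gather*}
The function $B$ is symmetric in $a_1,a_2$, it is locally $C^{1,1}$, and it has quadratic growth. Moreover,
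\begin{equation}\label{B11}
B(0)=0,\qquad\nabla B(0)=0,\qquad\partial_1^2B(a)=(a_2-a_1)^+\,1_{(-1,0)}(a_1).
\end{equation}
Hence $|B(a)|\le c|a|^2$. Expanding about a point $\xi$ with $|\xi|\le R$, we also get
\begin{equation}\label{taylor}
B(a')\le B(a)+\nabla B(\xi)\cdot(a'-a)+c_R\bigl(|a-\xi|^2+|a'-a|^2\bigr)\quad\text{for all }a,a'\in\R^2 .
\end{equation}

We need a function $W\in C^\infty(\R^2)$ with bounded second derivatives and a number $\rho_0>0$ such that
\begin{equation}\label{W}
W\ge B\ \text{in }\R^2,\qquad W=B\ \text{on }K,\qquad W(a)\ge B(a)+1\ \text{for }|a|\le\rho_0 .
\end{equation}
The polynomial $\int_{-1}^{a_2}(a_1-t)(a_2-t)\,dt$ majorizes $B_0$ in the open set $\{a_1>a_2^+\}$ and equals $B_0$ on $\{1\}\times[-1,0]$. Its mirror image serves for the other segment of $K$. The polynomial $(a_1+1)^2+(a_2+1)^2$ majorizes $B_0$ everywhere, equals it at $(-1,-1)$, and exceeds it by $5/3$ at the origin. We glue the first two polynomials to the third by cutoffs that equal $1$ on the two segments and have compact support in the two open sets. Subtracting the affine function $B_0-B$ gives~$W$.

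\subsection{Two lemmas}

The first lemma is a quantitative form, for the function $B$, of the results of \cite{Muller,Sverak}. It is essential that its error term is quadratic.

\begin{lemma}\label{qc}
Every $u\in H^1(\T^2)^2$ satisfies $\int_{\T^2}B(\partial u)\ge-\|\partial_2u_1\|\,\|\partial_1u_2\|$.
\end{lemma}

\begin{proof}
Fix $t\in(-1,0)$. Let $w_j$ be the projection of $u_j$, in $L^2(\T^2)$, onto the nonempty closed convex set of functions $w$ with $\partial_jw\ge t$ in the sense of distributions. The projection is a contraction and commutes with translations. By difference quotients, $w_j\in H^1(\T^2)$ and $\|\partial_lw_j\|\le\|\partial_lu_j\|$ for $l=1,2$.

For $\varphi\in C^\infty(\T^2)$ and small $|\tau|$, the function $w_j(x+\tau\varphi(x)\ee_j)-t\tau\varphi(x)$ belongs to the same convex set. Its squared distance from $u_j$ is minimal at $\tau=0$, whence
\[
\int_{\T^2}(w_j-u_j)(\partial_jw_j-t)\varphi=0 .
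\]
Thus $\partial_jw_j=t$ a.e.\ where $w_j\ne u_j$, while $\partial_jw_j=\partial_ju_j$ a.e.\ where $w_j=u_j$. In both cases, $0\le\partial_jw_j-t\le(\partial_ju_j-t)^+$. It follows that
\begin{align*}
\int_{\T^2}(\partial_1u_1-t)^+(\partial_2u_2-t)^+&\ge\int_{\T^2}(\partial_1w_1-t)(\partial_2w_2-t)\\
&=t^2+\int_{\T^2}\partial_2w_1\,\partial_1w_2\ \ge\ t^2-\|\partial_2u_1\|\,\|\partial_1u_2\| .
\end{align*}
We integrate in $t$ and recall that $\partial u$ has zero mean.
\end{proof}

The second lemma is the counterpart for $B$ of the bound on the number of rounds in~\cite{BGPW}.

\begin{lemma}\label{rounds}
Let $X^0=0,X^1,\dots,X^N$ be a square integrable martingale in $\R^2$ in which the two coordinates change alternately, one at each step. Then
\[
\EE B(X^N)\ge\frac{(\EE\Theta(X^N))^3}{32N^2}.
\]
\end{lemma}

\begin{proof}
Let $\tau>0$. For $a\in\R^2$ put $t_0:=\min\{a_2,0\}$. If $t_0\le-1+2\tau$, set $\Theta_\tau(a):=1-2\tau$. Otherwise $\Theta(a)=-t_0+(t_0-a_1)^+-(-1-a_1)^+$, and we set
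\[
\Theta_\tau(a):=-t_0+\frac1\tau\int_{t_0-2\tau}^{t_0-\tau}(t-a_1)^+\,dt-(-1-a_1)^+ .
\]
In both cases $0\le\Theta-\Theta_\tau\le2\tau$. Moreover, $\tau^{-2}B-\Theta_\tau$ is convex in $a_1$. Indeed, in the second case \eqref{B11} gives $\partial_1^2B\ge\tau$ for $a_1\in(t_0-2\tau,t_0-\tau)$. If the step from $X^{j-1}$ to $X^j$ changes only the first coordinate, the conditional Jensen inequality yields
\[
\EE\Theta(X^j)-\EE\Theta(X^{j-1})\le2\tau+\tau^{-2}\bigl(\EE B(X^j)-\EE B(X^{j-1})\bigr).
\]
By symmetry, this holds at every step. Summing, $\EE\Theta(X^N)\le2N\tau+\tau^{-2}\EE B(X^N)$. We take $\tau=\EE\Theta(X^N)/(4N)$, or let $\tau\to0$ if this number vanishes.
\end{proof}

\subsection{The lower bound}

Let $S\subset\T^2$ have measure $1/4$. For $u\in H^1(\T^2)^2$ and $\xi\in L^\infty(\T^2)^2$ set
\[
\F(u,\xi):=\int_{\T^2}\bigl(B(\partial u)+|\partial_2u_1|^2+|\partial_1u_2|^2+|\partial u-\xi|^2\bigr)+\int_S(W-B)(\partial u).
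\]

\begin{proposition}\label{log}
For every $R\ge1$ there is $C_1>0$ such that
\[
\F(u,\xi)\ge\frac{C_1}{\log^2(2+\TV(\xi))}
\]
for all $u\in H^1(\T^2)^2$ and all $\xi\in BV(\T^2)^2$ with $|\xi|\le R$.
\end{proposition}

\begin{proof}
Write $\F:=\F(u,\xi)$ and $f_l:=\partial_lu_l$. Constants depend only on $R$. By Lemma~\ref{qc} and \eqref{W},
\begin{equation}\label{parts}
\tfrac12\|\partial_2u_1\|^2+\tfrac12\|\partial_1u_2\|^2+\|\partial u-\xi\|^2+\int_S(W-B)(\partial u)\le\F,\qquad\int_{\T^2}B(\partial u)\le\F .
\end{equation}
Fix an integer $N\ge1$ and put $\F_N:=\F+2^{-N}\TV(\xi)$.

\step{A martingale with $2N$ steps}
Let $\zeta_k,\zeta_k'$, $k\ge1$, be independent random variables. For $k=1$ they are uniform on $(0,1)$, and for $k\ge2$ they are centered Gaussians of variance $3\cdot4^{-k}$. The point $Z:=\sum_k(\zeta_k,\zeta_k')$ is uniform on $\T^2$. Let $\EE_j$ be the conditional expectation given the first $j$ terms of the list $\zeta_1,\zeta_1',\zeta_2,\zeta_2',\dots$. For $f,g\in L^2(\T^2)$ we have
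\[
\EE\bigl[g(Z)\,\EE_jf(Z)\bigr]=\EE\bigl[\EE_jg(Z)\,\EE_jf(Z)\bigr]=\int_{\T^2}g\,\mm_jf .
\]
Here $\mm_j$ is the Fourier multiplier whose symbol at $\omega\in2\pi\mathbb Z^2$ is
\[
\mm_{2k}=\exp(-\tau_k|\omega|^2),\qquad\mm_{2k-1}=\exp(-\tau_k\omega_1^2-\tau_{k-1}\omega_2^2),
\]
with $\tau_k:=4^{-k}$ for $k\ge1$, $\tau_0:=\infty$ and $\infty\cdot0:=0$. Define
\[
X_1:=\sum_{k=1}^N(\EE_{2k-1}-\EE_{2k-2})f_1(Z),\qquad X_2:=\sum_{k=1}^N(\EE_{2k}-\EE_{2k-1})f_2(Z).
\]
Then $X=(X_1,X_2)$ is the final value of a martingale as in Lemma~\ref{rounds}, with $2N$ steps. Each $f_l(Z)-X_l$ is an orthogonal projection of $f_l(Z)$. Hence
\begin{equation}\label{mult}
\EE\bigl[g(Z)(f_l(Z)-X_l)\bigr]=\int_{\T^2}g\,M_lf_l,\qquad\EE|f_l(Z)-X_l|^2=\int_{\T^2}f_l\,M_lf_l,
\end{equation}
where the multipliers
\[
M_1:=1-\mm_{2N}+\sum_{k=1}^N(\mm_{2k}-\mm_{2k-1}),\qquad M_2:=1-\mm_{2N}+\sum_{k=1}^N(\mm_{2k-1}-\mm_{2k-2})
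\]
have even symbols with values in $[0,1]$. Here we used that $f_l$ has zero mean.

For $k\ge2$, the inequality $1-\exp(-t)\le t$ gives
\[
\mm_{2k}-\mm_{2k-1}\le3\tau_k\omega_2^2\exp(-\tau_k|\omega|^2),\qquad
\mm_{2k-1}-\mm_{2k-2}\le3\tau_k\omega_1^2\exp(-\tau_k|\omega|^2).
\]
These bounds also hold for $k=1$, since $3\tau_1\omega_l^2>1$ whenever $\omega_l\ne0$. Summing over $k$, we get $M_1\le1-\mm_{2N}+c\,\omega_2^2/|\omega|^2$ for $\omega\ne0$, and the symmetric bound for $M_2$. As $f_1=\partial_1u_1$, Parseval's identity gives
\[
\int_{\T^2}f_1M_1f_1\le c\|\partial_2u_1\|^2+2\|f_1-\xi_1\|^2+2\int_{\T^2}\xi_1(\xi_1-\mm_{2N}\xi_1).
\]
The operator $\mm_{2N}$ is the convolution with a Gaussian of width $O(2^{-N})$, so the last integral is at most $c\,2^{-N}\TV(\xi)$. The same argument applies to $f_2$, and \eqref{parts} yields
\begin{equation}\label{close}
\EE|X-\partial u(Z)|^2\le c\,\F_N .
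\end{equation}

\step{Upper bound for $\EE B(X)$}
By itself, \eqref{close} only bounds $\EE B(X)$ by a quantity of order $\F_N^{1/2}$. To do better, we cancel the first-order term. Let $\varphi:=(M_1u_1,M_2u_2)$. Since $0\le M_l\le1$, \eqref{mult} and \eqref{close} imply
\[
\|\partial\varphi\|^2\le c\,\F_N,\qquad\|\partial_2\varphi_1\|\le\|\partial_2u_1\|,\qquad\|\partial_1\varphi_2\|\le\|\partial_1u_2\|.
\]
We apply \eqref{taylor} twice, the first time together with \eqref{mult} for $g=(\partial_lB)(\xi)$:
\begin{align*}
\EE B(X)&\le\int_{\T^2}B(\partial u)-\int_{\T^2}\nabla B(\xi)\cdot\partial\varphi+c\,\F_N,\\
\int_{\T^2}B(\partial(u+\varphi))&\le\int_{\T^2}B(\partial u)+\int_{\T^2}\nabla B(\xi)\cdot\partial\varphi+c\,\F_N .
\end{align*}
By Lemma~\ref{qc}, applied to $u+\varphi$, the left-hand side of the second inequality is at least $-c\,\F$. Adding the two inequalities and using \eqref{parts}, we obtain
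\begin{equation}\label{EB}
\EE B(X)\le c\,\F_N .
\end{equation}

\step{Conclusion}
Suppose that $\F_N\le1/8$. By \eqref{W} and \eqref{parts}, $|\partial u|>\rho_0$ on a set of measure at least $1/8$. Since $f_1$ and $f_2$ have zero mean, $\int_{\T^2}(f_1^-+f_2^-)\ge\rho_0/16$. Now $\xi_1^-+\xi_2^-\le2R\,\Theta(\xi)$, and $\Theta$ is Lipschitz continuous. Hence \eqref{parts} and \eqref{close} give
\[
\EE\Theta(X)\ge\frac{\rho_0}{32R}-c\,\F_N^{1/2}.
\]
So either $\F_N$ exceeds a positive constant, or $\EE\Theta(X)\ge\rho_0/(64R)$. In the latter case we combine Lemma~\ref{rounds} with \eqref{EB}. In both cases,
\[
\F+2^{-N}\TV(\xi)\ge c_1N^{-2}
\]
with $c_1>0$ depending only on $R$. Let $N$ be the least positive integer with $2^{-N}\TV(\xi)\le c_1N^{-2}/2$. Then $N\le c\log(2+\TV(\xi))$, and the assertion follows.
\end{proof}

\subsection{Almost optimal fields}

Consider the probability measure on $K$ given by
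\[
\Pi:=\frac14\,\delta_{(-1,-1)}+\int_{-1}^0\bigl(\delta_{(1,t)}+\delta_{(t,1)}\bigr)\frac{dt}{(1-t)^3}.
\]

\begin{proposition}\label{stair}
Let $D\subset\R^d$ be a cube, $d\in\{2,3\}$, and let $N\ge2$ and $k\ge N^{16(2N+1)}$ be integers. There are $u\in H^1_0(D)^2$ and $\xi:D\to K$, constant on the $k^d$ cubes of the uniform grid and with at most $2N+1$ values, such that
\begin{gather*}
\sum_{l=1}^2\|\nabla u_l-\xi_l\ee_l\|\le\frac c{N^2},\qquad\int_DB(\xi)\le\frac c{N^2},\\
\Bigl|\frac1{|D|}\int_D\Phi(\xi)-\int_K\Phi\,d\Pi\Bigr|\le\frac{c_\Phi}N\quad\text{for every Lipschitz function $\Phi$ on $K$.}
\end{gather*}
\end{proposition}

\begin{proof}
We may assume that $D=(0,1)^d$.

\step{The staircase}
Put $t_l:=-l/N$ and $a^0:=0$. For $0\le l<N$ let
\begin{gather*}
a^{2l+1}:=(t_{l+1},t_l),\qquad a^{2l+2}:=(t_{l+1},t_{l+1}),\\
w^{2l}:=(1,t_l),\qquad w^{2l+1}:=(t_{l+1},1),\qquad p_{2l}:=p_{2l+1}:=\frac1{N+l+1}.
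\end{gather*}
Then $a^j=p_jw^j+(1-p_j)a^{j+1}$. Also, $w^j-a^{j+1}=d_j\ee_{l(j)}$ with $1\le d_j\le2$, where $l(j)=1$ for even $j$ and $l(j)=2$ for odd $j$. Starting from $\delta_0$ and performing these $2N$ splittings in order, we obtain a probability measure $\Pi_N$ on $K$. Its masses at $w^{2l}$, $w^{2l+1}$ and $a^{2N}=(-1,-1)$ are, respectively,
\[
\frac{N^2}{(N+l)^2(N+l+1)},\qquad\frac{N^2}{(N+l)(N+l+1)^2},\qquad\frac14 .
\]
The first two equal $N^{-1}(1-t_l)^{-3}+O(N^{-2})$. Hence $|\int\Phi\,d\Pi_N-\int\Phi\,d\Pi|\le c_\Phi/N$.

By \eqref{B11}, $B$ is affine on the segment $[a^{j+1},w^j]$ if $j$ is odd. If $j=2l$, it differs there from an affine function by $\frac16((t_l-a_1)^+)^3\in[0,N^{-3}]$. Each of the $N$ even splittings thus raises the mean of $B$ by at most $N^{-3}$, so $\int B\,d\Pi_N\le N^{-2}$.

\step{Its realization}
Let $L:=N^{16}$, and let $\chi_j$ be the $1$-periodic extension of the characteristic function of $[0,p_j)$. In $D$ put
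\[
g_j(x):=\chi_j(L^{j+1}x_{l(j)}),\qquad S_j:=\prod_{h<j}(1-g_h),\qquad\xi:=\sum_{j<2N}S_jg_jw^j+S_{2N}a^{2N}.
\]
The function $\xi$ takes values in $K$, and a telescoping sum gives
\[
\xi=\sum_{j<2N}d_jS_j(g_j-p_j)\,\ee_{l(j)} .
\]
The boundary of $D_j:=\{x\in D:S_j=1\}$ lies in at most $cL^j$ hyperplanes orthogonal to the axes. Let $\Xi_j$ be the periodic primitive of $\chi_j-p_j$ that vanishes at $0$, and set
\[
\varphi_j(x):=\min\bigl\{1,L^{j+1/2}\operatorname{dist}(x,\R^d\setminus D_j)\bigr\}\,L^{-j-1}\,\Xi_j(L^{j+1}x_{l(j)}).
\]
The first factor differs from $S_j$ on a set of measure $O(L^{-1/2})$, and its gradient contributes at most $L^{-1/2}$ to $|\nabla\varphi_j|$. Hence $\varphi_j\in H^1_0(D)$ and
\begin{equation}\label{phij}
\|\nabla\varphi_j-S_j(g_j-p_j)\ee_{l(j)}\|\le cL^{-1/4}=cN^{-4}.
\end{equation}
The first assertion then holds for $u:=\sum_jd_j\varphi_j\ee_{l(j)}$.

Since $\int_D\nabla\varphi_j=0$, \eqref{phij} also gives $|\int_DS_jg_j-p_j\int_DS_j|\le cN^{-4}$. By induction on $j$, each of the $2N+1$ masses of the distribution of $\xi$ differs from that of $\Pi_N$ by $O(N^{-3})$. This proves the other two assertions.

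Finally, $\xi$ jumps only on $O(L^{2N})$ hyperplanes orthogonal to the axes. The grid cubes that meet them have total measure $O(L^{2N}/k)=O(1/L)$. We redefine $\xi:=(-1,-1)$ on these cubes, which preserves all three estimates.
\end{proof}

\section{The control problem}

\subsection{Controls with a budget}

We prove Theorem~\ref{main}, using case (I) of Section~3. We identify $\ka\in\U_D$ with the pair $(\ka_1,\ka_2):=(\ka_s,\ka_e)$, whose values lie in $\mathcal K:=[\ka_*,\ka^*]^2$. The parameters $\varrho$, $\delta$, $\nu$ and $\ell$ are chosen in this order.

\step{The budget}
Fix $\varrho\in(0,1)$ with $1/(1\pm\varrho)\in(\ka_*,\ka^*)$. For $\ka\in\mathcal K$ and $a\in\R^2$ let
\[
\mathcal L(\ka,a):=\sum_{j=1}^2\bigl(\ka_j(1+\varrho a_j)^2-2(1+\varrho a_j)\bigr)-\delta W(a).
\]
For small $|\delta|$, the Hessian of $\mathcal L$ in $a$ is bounded and at least $\varrho^2\ka_*$ times the identity. So $\mathcal L(\ka,\cdot)$ has a unique minimizer $\hat a(\ka)$, which is smooth in $(\ka,\delta)$ by the implicit function theorem. Put
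\[
G_0(\ka):=-\mathcal L(\ka,\hat a(\ka)),\qquad G(\ka):=G_0(\ka)-\nu(\ka_1^2+\ka_2^2),\qquad\mathcal H:=\mathcal L+G_0 .
\]
Then
\begin{equation}\label{H}
\tfrac12\varrho^2\ka_*|a-\hat a(\ka)|^2\le\mathcal H(\ka,a)\le c\,|a-\hat a(\ka)|^2 .
\end{equation}
For $\delta=\nu=0$ we have $G=1/\ka_1+1/\ka_2$. Hence, for small $\delta,\nu>0$, $G$ is as close as we wish to this function in $C^2(\mathcal K)$. In particular, it is positive and uniformly convex, and its first derivatives are negative. For small $\delta$, the smooth map
\[
\hat\ka_j(a):=\frac{1+\delta\,\partial_jW(a)/(2\varrho)}{1+\varrho a_j},\qquad j=1,2,
\]
sends $K$ into the interior of $\mathcal K$. Since $\nabla_a\mathcal L(\hat\ka(a),a)=0$, we have $\hat a(\hat\ka(a))=a$ on $K$. We define
\[
b:=\int_KG(\hat\ka(a))\,d\Pi(a).
\]
As $G$ is decreasing in each variable, the control equal to $(\ka^*,\ka^*)$ in $D$ belongs to $\U$.

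\step{The stationary functional}
Let $\I(\ka):=E(\ka)+\int_D(G_0(\ka)-2)$. Writing $v_j=\varrho u_j$ in \eqref{Ejh}, we see that $\I(\ka)$ is the minimum over $u\in V^2$ of
\begin{equation}\label{Iu}
\varrho^2\int_{\Omega\setminus D}|\nabla u|^2+\varrho^2\sum_{j=1}^2\sum_{l\ne j}\int_D\ka_j|\partial_lu_j|^2+\int_D\bigl(\mathcal H(\ka,\partial u)+\delta W(\partial u)\bigr).
\end{equation}
Let $u=(v_1,v_2)/\varrho$ be the minimizer with zero mean, and let $\tilde u$ be as in \eqref{cut}. Put $\xi:=\hat a(\ka)1_D$ and
\begin{align*}
\N&:=\int_{\Omega\setminus D}|\nabla u|^2+\int_D\bigl(|\partial_2u_1|^2+|\partial_1u_2|^2\bigr),\\
\widetilde\F&:=\int_{D'}\bigl(B(\partial\tilde u)+|\partial_2\tilde u_1|^2+|\partial_1\tilde u_2|^2+|\partial\tilde u-\xi|^2\bigr)+\int_D(W-B)(\partial\tilde u).
\end{align*}
By \eqref{cut} and the bound $|B(a)|\le c|a|^2$,
\[
\widetilde\F\le\int_D\bigl(W(\partial u)+|\partial u-\hat a(\ka)|^2\bigr)+C_2\N,
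\]
with $C_2\ge1$ depending only on $d$. We also require that $\delta C_2\le\varrho^2\ka_*/2$. Then \eqref{H} and \eqref{Iu} give
\begin{equation}\label{coer}
\I(\ka)\ge\tfrac12\varrho^2\ka_*\N+\delta\widetilde\F .
\end{equation}
Since $\tilde u\in H_0^1(D')^2$, it can be extended periodically and rescaled to the unit torus. Lemma~\ref{qc}, applied on almost every slice $\{x_3=\text{const}\}$ if $d=3$, shows that $\widetilde\F\ge0$.

We now take the data given by Proposition~\ref{red}. By Lemma~\ref{small} and \eqref{coer}, $|R(\ka)|\le c\,\ell^{4/3}\I(\ka)$ with $c$ independent of $\ell$. We fix $\ell$ so small that $|R(\ka)|\le\I(\ka)/2$; from now on, constants may depend on $\ell$. Then \eqref{expansion} shows that, for a suitable number $\J^\circ$ and all $\ka\in\U_D$,
\begin{equation}\label{gap}
\tfrac12\,\I(\ka)\le\frac{2\nu}{\alpha T}\bigl(\J(\ka)-\J^\circ\bigr)-\Bigl(b|D|-\int_DG(\ka)\Bigr)\le\tfrac32\,\I(\ka).
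\end{equation}
In particular, $\J\ge\J^\circ$ on $\U$.

\step{Proof of (iii)}
It suffices to consider large $k$, since $\U$ contains a control that is constant in $D$. Let $N$ be the largest integer with $N^{16(2N+1)}\le k$, so that $1/N\le c\log\log k/\log k$. In this step only, let $u$ and $\xi$ be given by Proposition~\ref{stair}, with $u$ extended by zero.

The mean of $G(\hat\ka(\xi))$ on $D$ is $b+O(1/N)$. The first derivatives of $G$ are negative, and $\hat\ka(K)$ is a compact subset of the interior of $\mathcal K$. Hence there is a number $\tau=O(1/N)$ such that $\ka:=\hat\ka(\xi)+(\tau,\tau)$ takes values in $\mathcal K$ and satisfies $\int_DG(\ka)=b|D|$. This control is constant on the grid cubes, and $|\hat a(\ka)-\xi|\le c/N$.

We insert $u$ in \eqref{Iu}. The first term vanishes, and the second is $O(N^{-4})$. By \eqref{H}, the integral of $\mathcal H$ is $O(N^{-2})$. Since $W=B$ on $K$,
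\[
\int_DW(\partial u)\le\int_DB(\xi)+c\|\partial u-\xi\|_{L^2(D)}+c\|\partial u-\xi\|_{L^2(D)}^2\le cN^{-2}.
\]
Thus $\I(\ka)\le cN^{-2}$, and \eqref{gap} gives $\J(\ka)-\J^\circ\le cN^{-2}$. Letting $k\to\infty$ shows that $\J^*=\J^\circ$, and (iii) follows.

\step{Proof of (i)}
If $\ka\in\U$ were optimal, then $\I(\ka)=0$ by \eqref{gap}, and $\N=0$ by \eqref{coer}. Lemma~\ref{small} would force both correctors to vanish. But then \eqref{Iu} and \eqref{W} would give $\I(\ka)\ge\delta W(0)|D|>0$, a contradiction.

\step{Proof of (ii)}
By \eqref{gap} and \eqref{coer}, it suffices to bound $\widetilde\F$ from below. The function $\xi=\hat a(\ka)1_D$ is bounded independently of $\ka$, and
\[
\TV(\xi;D')\le c\,(1+\TV(\ka;D)).
\]
If $d=2$, we rescale $D'$ to the unit torus. Then $D$ becomes a set of measure $1/4$, and Proposition~\ref{log} gives the claim.

If $d=3$, the integral in $x_3$ of the total variations of the slices $\xi(\cdot,x_3)$ is at most $\TV(\xi;D')$. So, for $x_3$ in a subset of $(-\ell,\ell)$ of measure at least $\ell$, the slice has total variation at most $\TV(\xi;D')/\ell$. We apply Proposition~\ref{log} on these slices. The other slices give a nonnegative contribution by Lemma~\ref{qc}. This completes the proof of Theorem~\ref{main}.\qed

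\subsection{Controls with interval bounds only}

\step{Proof of Theorem~\ref{box}(i)}
Let $\ka^k$ be a minimizing sequence. Along a subsequence, the reciprocals of its components converge weakly star in $L^\infty(\Omega)$ to the reciprocals of the components of some control $\ka$, which satisfies the same bounds. By the a priori estimate recalled in Section~2 and the Aubin--Lions lemma, we may assume that the states converge weakly in $H^1(0,T;V^*)\cap L^2(0,T;V)$ and a.e.\ in $Q$ to some $(s,e,i,r)$. They are uniformly bounded, so the reaction terms converge in $L^2(Q)$.

We may also assume that $\ka_s^k\partial_xs^k$ converges weakly in $L^2(Q)$ to some $j$. For $\varphi\in C_c^\infty(0,T)$, equation \eqref{eqs} shows that $\ka^k_s\int_0^T\varphi\,\partial_xs^k\,dt$ is bounded in $H^1(\Omega)$, so it converges strongly in $H$. Dividing by $\ka_s^k$ and passing to the limit, we find $j=\ka_s\partial_xs$. The other three fluxes are identified in the same way. Hence $(s,e,i,r)$ is the state of $\ka$.

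The first term of the cost converges. Since $t\mapsto t^{-2}$ is convex on $(0,\infty)$, we have $\int_\Omega|\ka|^2\le\liminf_k\int_\Omega|\ka^k|^2$. Therefore $\ka$ is optimal.\qed

\step{Proof of Theorem~\ref{box}(ii)}
We use case (II) of Section~3 and write $\ka$ for $\ka_s$. For small $\nu>0$ put
\[
h_1:=\bigl(\ka_*\ka^*(1-\nu(\ka_*+\ka^*))\bigr)^{1/2},\qquad\Psi(t):=\nu t^2-t-h_1^2/t .
\]
Then $\Psi(\ka_*)=\Psi(\ka^*)$. We fix $\nu$ so that $h_1\in(\ka_*,\ka^*)$ and $\Psi$ is strictly concave on $[\ka_*,\ka^*]$. Let $\ka^\sharp:\R\to\{\ka_*,\ka^*\}$ be a periodic step function with harmonic mean $h_1$, and let $h_2$ be its arithmetic mean.

Completing the square in \eqref{Ejh} for $E_1^{h_1}$ and using \eqref{EL} for $E_2^{h_2}$, we obtain
\[
E(\ka)+\nu\int_D\ka^2=(h_1+h_2)|D|+\int_D\Psi(\ka)+\mathcal D_1+\mathcal D_2,
\]
where
\[
\mathcal D_1:=\min_{v\in V}\int_\Omega\ka\,\bigl|\nabla v-(h_1/\ka-1)1_D\ee_1\bigr|^2,\qquad\mathcal D_2:=\int_\Omega\ka|\nabla v_2|^2,
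\]
and the minimum is attained at $v_1$. By Lemma~\ref{small} with $l=2$, we can fix $\ell$ so that $|R(\ka)|\le(\mathcal D_1+\mathcal D_2)/2$. With the data of Proposition~\ref{red} and a suitable number $\J^\circ$, the difference $\J(\ka)-\J^\circ$ then lies between two positive multiples of the nonnegative quantity
\begin{equation}\label{boxgap}
\int_D\bigl(\Psi(\ka)-\Psi(\ka_*)\bigr)+\mathcal D_1+\mathcal D_2 .
\end{equation}
This quantity never vanishes. Indeed, $\mathcal D_1=0$ forces $v_1=0$ by Lemma~\ref{small}, hence $\ka=h_1$ in $D$, and $\Psi(h_1)>\Psi(\ka_*)$.

It remains to show that the infimum of \eqref{boxgap} is zero. Take $\ka(x):=\ka^\sharp(kx_1)$ in $D$, so that the first term vanishes. For a bounded periodic function $f$ of zero mean, multiply the periodic primitive of $f(kx_1)$ that vanishes at $x_1=0$ by $\min\{1,k^{1/2}\operatorname{dist}(x,\R^d\setminus D)\}$. This gives $\varphi_k\in H^1_0(D)$ with
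\[
\|\nabla\varphi_k-f(kx_1)1_D\ee_1\|\to0\qquad\text{as }k\to\infty .
\]
The choice $f=h_1/\ka^\sharp-1$ shows that $\mathcal D_1\to0$. With $f=\ka^\sharp-h_2$, we use \eqref{EL} and the identity $\int_D\partial_1\varphi_k\,\partial_2v_2=\int_D\partial_2\varphi_k\,\partial_1v_2$ to get
\[
\mathcal D_2=-\int_D(\ka-h_2)\partial_2v_2=o(1)\,\|\nabla v_2\| .
\]
Hence $\mathcal D_2\to0$ as well. The infimum of $\J$ is therefore $\J^\circ$, and it is not attained.\qed

\end{document}
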